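\documentclass{article}
\usepackage{fullpage,charter,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\stitle}[1]{\vspace{1ex}\noindent{\bf #1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OC}{\textsf{OptClean}}
\newcommand{\RC}{\textsf{RootClean}}

\title{Cleaning Incomplete Data for General Classifiers:\\ From Communication to Certain Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction is \emph{certain} if it is the same in every possible world of an incomplete training set. Karla\v{s} et al.\ asked how to make $m$ validation predictions certain with the least manual cleaning. They proposed a greedy rule for nearest neighbor classifiers, with no bound on its cleaning cost. We bound this cost for an arbitrary classifier in terms of the communication needed to evaluate it.

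Suppose that every candidate value has conditional probability at least $p$, and that each prediction can be verified with $s$ bits of communication however the $N$ training examples are split among $\lceil 1/p\rceil$ machines. Then, with probability $0.99$, a strategy that knows neither the protocol nor the prior pays $O((s+\log m)/p)$ times the cost of the cheapest cleaning set \emph{in hindsight}. If predictions can be verified from $s$ bits of additive statistics, we obtain the ratio $O((s\log N+\log m)/p)$ in time polynomial in $2^s$ and the input size. In fixed dimension and with logarithmic precision, this gives polynomial-time cleaning algorithms for support vector machines, ridge regression, naive Bayes and other models. Both ratios are optimal up to polylogarithmic factors, already for decision stumps.
\end{abstract}

\section{Introduction}

Training sets for machine learning (ML) often contain missing or doubtful values, and asking a person to resolve them is expensive. Much of this effort may be unnecessary, because many values have no effect on what the model predicts. In this paper we study the question: \emph{for which classifiers can we find the examples that matter, at nearly the cost we would pay if we already knew the true data?}

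\stitle{\emph{Cleaning for Certain Predictions.}}
Karla\v{s} et al.~\cite{cp} gave the question a precise form. Each training example has a set of candidate values, and every choice of candidates is a possible world. A prediction is certain if all possible worlds lead to it. The goal is to reveal the true values of as few examples as possible, so that all predictions on a validation set become certain.

Their algorithm, CPClean, greedily reduces the entropy of the predictions. Its analysis bounds the information gathered, and does not compare the cleaning effort with the optimum. Its efficient implementation is specific to $K$-nearest neighbor (KNN) classifiers, and they leave other classifiers open. Some restriction on the classifier is unavoidable: for general functions, every strategy can be worse than the hindsight optimum by a factor polynomial in the number of examples~\cite{allen}.

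\stitle{\emph{Communication as the Parameter.}}
Many learners can be trained on distributed data with little communication, typically by exchanging counts, moments or gradients~\cite{mapreduce}. We show that this property alone makes near-optimal cleaning possible. The connection is not immediate. A short protocol may depend on every example, and it does not say which ones to inspect. We need no monotonicity, convexity, margin or stability, and the resulting predictions are exactly certain.

\paragraph*{Summary of Contributions}
\begin{itemize}
\item[\textbf{(C1)}] We show that a simple strategy, defined for every classifier, is competitive with the hindsight optimum, with a ratio linear in the communication (Theorem~\ref{thm:general}).
\item[\textbf{(C2)}] We give an efficient greedy algorithm for classifiers that can be verified from additive statistics (Theorem~\ref{thm:efficient}), and apply it to standard models (Corollary~\ref{cor:models}). It replaces entropy by a new potential, computed by a convolution with a square root.
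\item[\textbf{(C3)}] We prove lower bounds that match both ratios up to polylogarithmic factors (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph*{Moving Forward}
The strategy in (C1) solves a search problem that is intractable in general, and the running time in (C2) is exponential in the number of bits of statistics. With unit costs, the bounds are informative only when that number is much smaller than $N$. The factor $1/p$ is necessary against hindsight. We do not know whether it can be removed when the benchmark is the best adaptive strategy for a known prior. Our results are theoretical, and we report no experiments.

\paragraph*{Paper Organization}
Section~\ref{sec:model} defines the problem. Sections~\ref{sec:general} and~\ref{sec:efficient} present the two algorithms, Section~\ref{sec:app} the applications, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:related} discusses related work. The main proofs are in the appendix.

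\section{Cleaning for Certain Predictions}\label{sec:model}

\paragraph*{Data Model}
There are $N\ge2$ training examples. Example $i$ has a set $\mathcal C_i$ of at most $M$ candidates and a cleaning cost $c_i>0$. A candidate includes a label, so labels may be uncertain too. A \emph{world} is an element $D\in\prod_i\mathcal C_i$.

For each of $m$ validation points $t$, let $f_t(D)$ be the prediction at $t$ of the model trained on $D$. Any random seed of the learner is fixed. The functions $f_t$ are otherwise arbitrary. For instance, one may take $m=1$ and let the output be the entire model.

Cleaning example $i$ reveals its value $D^*_i$ in the true world $D^*$. A \emph{state} $\psi$ assigns a candidate to each example cleaned so far, and $\psi+z$ is its extension by an assignment $z$ to further examples. A set of worlds is \emph{live} if it contains a world consistent with $\psi$. An assignment \emph{kills} a live set if the set is not live afterwards.

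\begin{definition}[Hindsight Optimum]
A state is \emph{certain} if every $f_t$ is constant on the worlds consistent with it. We write $\OPT(D^*)$ for the least cost $\sum_{i\in S}c_i$ of a set $S$ such that the restriction of $D^*$ to $S$ is certain.
\end{definition}

With unit costs this is the objective of~\cite[Section~4]{cp}. Every strategy pays at least $\OPT(D^*)$, so a guarantee against it is also a guarantee against every adaptive strategy.

\begin{definition}[Unpredictable Prior]
Let $0<p\le1/2$. The distribution of $D^*$ is \emph{$p$-unpredictable} if every candidate of every example has probability at least $p$, conditional on any values of the other examples.
\end{definition}

By averaging, the same bound holds conditional on any cleaning history in which the example is still uncleaned. The uniform prior of~\cite{cp} is $1/M$-unpredictable. Correlated priors are allowed, and our algorithms know neither the prior nor $p$.

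\paragraph*{Two Measures of a Classifier}
A map $\tau:[N]\to[k]$ splits the examples among $k$ machines. A \emph{box} is a set of worlds $R_1\times\dots\times R_k$, where $R_a$ is any set of assignments to the examples in $\tau^{-1}(a)$.

\begin{definition}[Communication]
A function $f$ has \emph{$k$-party cover complexity} at most $s$ if, for every $\tau$, the worlds can be covered by at most $2^s$ boxes on each of which $f$ is constant.
\end{definition}

This is nondeterministic communication complexity under the worst partition. In particular, it is at most $s$ if the machines can always compute $f$ by deterministically broadcasting $s$ bits in total, since the worlds with a given transcript form a box~\cite{kn}.

\begin{definition}[Tally Representation]
An \emph{$s$-bit cell} is a set of worlds
\[
X=\Big\{D:\sum\nolimits_i\phi_i(D_i)=v\Big\},\qquad \phi_i:\mathcal C_i\to\mathbb Z_{\ge0},\quad \sum\nolimits_i\max\phi_i<2^s .
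\]
An \emph{$s$-bit tally representation} of $f$ is a list of at most $2^s$ labeled $s$-bit cells that cover all worlds, such that $f$ equals the label throughout each cell. Different cells may use different $\phi_i$, and cells may be empty.
\end{definition}

Several sum equations can be packed into one by writing the sums in separate blocks of digits, and signed values can be shifted. An $s$-bit tally representation gives $k$-party cover complexity at most $ks$: specify the cell and the partial sums of $k-1$ machines.

\begin{example}
The majority of $N$ uncertain bits has the cells $\{\sum_iD_i=v\}$ for $0\le v\le N$, so $s=\lceil\log_2(N+1)\rceil$. In contrast, covering the worlds by certain states takes $2^{\Omega(N)}$ of them. Bounds in terms of DNF and CNF size therefore say nothing about this function.
\end{example}

\section{A Solution for General Classifiers}\label{sec:general}

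\stitle{Algorithm \OC.} While the current state $\psi$ is not certain, perform the following round.
\begin{enumerate}
\item Find a cheapest set $S$ of uncleaned examples that has some assignment $z$ for which $\psi+z$ is certain.
\item Clean all of $S$, and add the revealed values to $\psi$.
\end{enumerate}

The algorithm is optimistic, since the revealed values will usually differ from $z$. The uncleaned part of the hindsight optimum is always a feasible choice in Step~1, so each round costs at most $\OPT(D^*)$. What has to be bounded is the number of rounds.

\begin{theorem}\label{thm:general}
Let the prior be $p$-unpredictable, and let $k=\lceil1/p\rceil$. Suppose that every $f_t$ has $k$-party cover complexity at most $s$. With probability at least $1-\delta$, \OC{} stops within $\lceil k\ln(4^sm/\delta)\rceil$ rounds, and hence pays
\[
O\!\left(\frac{s+\log(m/\delta)}{p}\right)\cdot\OPT(D^*).
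\]
\end{theorem}

\paragraph*{Key Idea}
The probability that all revealed values agree with $z$ may be exponentially small. However, a box is killed by what happens on a single machine. We generate the true world jointly with a hidden random partition, in such a way that in each round the values on one random machine agree with $z$. Every box that $z$ would kill is then killed with probability at least $1/k$. The proof is in Appendix~\ref{app:general}.

The proof bounds the number of rounds for any choice of $(S,z)$ with $\psi+z$ certain. A $\gamma$-approximate solver for Step~1 therefore loses only a factor $\gamma$.

\stitle{\emph{Connection to Query Complexity.}}
Take $k=2$ and uniform bits. Theorem~\ref{thm:general} says that, with probability $1-\delta$, a Boolean function can be evaluated at $x$ with $O(s+\log(1/\delta))$ times as many queries as the smallest certificate for $x$. Here $s$ is its two-party cover complexity.

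\section{An Efficient Solution for Tally Representations}\label{sec:efficient}

We now avoid the search in \OC. The algorithm of this section cleans one example at a time. It also improves the dependence on $p$, since Theorem~\ref{thm:general} alone gives a leading term $s/p^2$ for an $s$-bit tally representation.

\subsection{Two Building Blocks}

Fix a state $\psi$ and a cell $X=\{\sum_i\phi_i(D_i)=v\}$. Cleaned examples are treated as having one candidate.

\paragraph*{Building Block 1: Square-Root Convolution}
Take the complete binary tree of depth $h=\lceil\log_2N\rceil+2$. A \emph{placement} $\tau$ sends each example to a leaf. For a node $a$, let $\Sigma_a$ be the set of possible values of $\sum\phi_i(D_i)$ over the examples placed at or below $a$. It is $\{0\}$ if there are none. For a leaf, put $F_a(x)=\mathbf 1[x\in\Sigma_a]$. For a node with children $a0$ and $a1$, put
\begin{equation}\label{eq:dp}
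F_a(x)=\sum_y\sqrt{F_{a0}(y)\,F_{a1}(x-y)} .
\end{equation}
Without the square root, this is the kind of divide-and-conquer recursion that~\cite{cp} uses to count worlds. The \emph{potential} of the cell is
\[
\Phi_X(\psi)=\E_\tau\big[\ln F_{\mathrm{root}}(v)\big],
\]
where the examples are placed independently and uniformly.

By induction, $F_a$ vanishes outside $\Sigma_a$ and lies in $[1,2^{sh}]$ on $\Sigma_a$, and cleaning never increases it. So $\Phi_X$ never increases, lies in $[0,sh\ln2]$ while $X$ is live, and equals $-\infty$ afterwards.

\paragraph*{Building Block 2: Gain}
For a live cell $X$, an uncleaned example $j$ and $z\in\mathcal C_j$, define
\[
\Delta_j(z)=\Phi_X(\psi)-\Phi_X(\psi+(j,z))\in[0,\infty],\qquad
G_j(X)=\sum_{z\in\mathcal C_j}\min\{1,\Delta_j(z)\}.
\]
The next lemma is the main technical result. A cell may survive every single cleaning step and still be killed by a large combination of them. The lemma says that any such combination is visible in the individual gains.

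\begin{lemma}\label{lem:key}
Let $X$ be live.
\begin{itemize}
\item[(a)] If some assignment to a set $S$ of uncleaned examples kills $X$, then $\sum_{j\in S}G_j(X)\ge1/384$.
\item[(b)] If $\phi_j$ is constant, then $G_j(X)=0$. Otherwise $G_j(X)\ge1/(384N)$.
\end{itemize}
\end{lemma}

\paragraph*{Key Idea}
The recursion~\eqref{eq:dp} defines a probability distribution on the partial sums at the nodes. If $j$ has small gain, then the distribution at a typical small subtree barely changes when shifted by a difference of two values of $\phi_j$. Such a subtree can therefore compensate for a change of example $j$. If the gains in $S$ have a small total, we find disjoint subtrees that compensate for all changes in $S$, and the cell survives. The proof is in Appendix~\ref{app:efficient}.

\subsection{The RootClean Algorithm}

A \emph{conflict} is an unordered pair $\{X,X'\}$ of live cells with different labels in the representation of the same $f_t$. A state is certain exactly when it has no conflict.

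\stitle{Algorithm \RC.} While there is a conflict, perform the following step.
\begin{enumerate}
\item For each uncleaned example $j$, estimate within a factor of $2$ the quantity
\[
\mathrm{score}_j=\sum_{\text{conflicts }\{X,X'\}}e^{\Phi_X(\psi)+\Phi_{X'}(\psi)}\big(G_j(X)+G_j(X')\big).
\]
\item Clean an example with the largest estimated $\mathrm{score}_j/c_j$.
\end{enumerate}

\begin{theorem}\label{thm:efficient}
Let the prior be $p$-unpredictable, and let every $f_t$ be given by an $s$-bit tally representation. Then \RC{} can be implemented in time polynomial in $2^s$, the input size and $\log(1/\delta)$. It always ends in a certain state, and with probability at least $1-\delta$ it pays
\[
O\!\left(\frac{s\log N+\log(m/\delta)}{p}\right)\cdot\OPT(D^*).
\]
\end{theorem}

\section{Application: Standard Classifiers}\label{sec:app}

Suppose that a procedure computes $f_t$ and reads the data only through sums $\sum_i\phi_i(D_i)$. Each sum may depend on earlier answers, and comes with a bit length that bounds it in every world. If these lengths total at most $s$ along every sequence of answers, then there are at most $2^s$ such sequences, and each defines a cell. So $f_t$ has an $s$-bit tally representation.

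\begin{corollary}\label{cor:models}
Let there be $L$ labels and $d$ features, with $b$-bit integer data. Theorem~\ref{thm:efficient} applies with the following values of $s$.
\begin{center}\small
\begin{tabular}{ll}
\hline
Model & $s$, up to a constant factor\\
\hline
Soft-margin linear SVM, exact optimum & $d(b+\log(NM))$\\
Ridge regression, linear and quadratic discriminant analysis & $Ld^2(b+\log N)$\\
Categorical naive Bayes & $Ld\log N$\\
Greedy decision tree of depth $H$ with $B$ candidate splits & $HBL\log N$\\
$T$ gradient steps on $P$ parameters, $b$-bit per-example gradients & $TP(b+\log N)$\\
KNN, for any $K$ and any similarity & $L\log N+\log M$\\
\hline
\end{tabular}
\end{center}
In particular, let $d,L,H,B,T,P$ be fixed, let $b=O(\log N)$, and let $M$ be polynomial in $N$. Then cleaning takes polynomial time and has ratio $O((\log^2N+\log(m/\delta))/p)$.
\end{corollary}

\begin{proof}
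The models in the second row depend only on the counts and the first and second moments of each class. Naive Bayes needs, for each label, its count and the number of its examples that agree with $t$ in each feature. For a tree, only the path of $t$ matters, and each node on it is determined by the label counts on both sides of each candidate split. A gradient step reads $P$ sums.

For KNN, order all candidates by similarity to $t$, with fixed tie-breaking. A cell specifies a threshold candidate and $L$ counts that total $K$. It requires these to be the label counts among the examples no later than the threshold. The SVM is treated in Appendix~\ref{app:svm}.
\end{proof}

Representations also compose. If a preprocessing step has one, and the classifier has one for each output of that step, then intersecting cells gives a representation of the pipeline, and the values of $s$ add.

\section{Lower Bounds}\label{sec:lower}

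\begin{theorem}\label{thm:lower}
Let $1/p\ge2$ be an integer. For infinitely many $n$ there is an instance for decision stumps, with $n+1$ binary features, unit costs, one validation point and a $p$-unpredictable product prior, such that:
\begin{itemize}
\item[(a)] the prediction has an $s$-bit tally representation, and $k$-party cover complexity at most $s$ for every $k$, where $s=O(n\log n\,\log(n/p))$ and $N$ is polynomial in $n/p$;
\item[(b)] every strategy, even one that knows the prior and has unlimited time, pays at least $\frac{n}{288\,p\ln n}\cdot\OPT(D^*)$ with probability at least $2/3$.
\end{itemize}
\end{theorem}

The ratio $s/p$ in Theorems~\ref{thm:general} and~\ref{thm:efficient} is thus optimal up to factors polylogarithmic in $s/p$. The proof is in Appendix~\ref{app:lower}.

\begin{example}[Entropy is not enough]
The entropy rule of CPClean has no comparable guarantee for general classifiers. Take uniform bits and $N$ odd. Let $f=D_1\oplus D_2$ if $D_3\oplus D_4=1$, and let $f$ be the majority of $D_5,\dots,D_N$ otherwise. Here $s=O(\log N)$, and $\OPT(D^*)\le4$ with probability at least $1/2$. While the first four bits are uncleaned, none of them individually carries information about $f$. Every other uncleaned bit does, until the majority is determined. The entropy rule therefore always cleans at least $(N-4)/2$ examples.
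\end{example}

\section{Related Work}\label{sec:related}

\stitle{Learning over Incomplete Data.}
Certain predictions were introduced in~\cite{cp}. Later work checks them for KNN under functional dependencies~\cite{fk} and for naive Bayes~\cite{nb}, checks whether a whole model is certain~\cite{models}, and over-approximates the set of possible linear models~\cite{zorro}. Zhen et al.~\cite{repairs} study minimal repairs, which must give a certain model whatever values are imputed. They prove NP-hardness for SVMs and linear regression, and state a logarithmic bound for a variant that tolerates a gap in the training loss. Our benchmark depends on the true values, and we require exact certainty. ActiveClean~\cite{activeclean} prioritizes examples by their gradients and analyzes convergence of training.

\stitle{Priced Queries.}
Comparison with the cheapest certificate originates with Charikar et al.~\cite{charikar}, and its average-case form with Kaplan et al.~\cite{kkm}. Logarithmic ratios are known for functions with small DNF and CNF representations~\cite{kkm,dhk}, that is, with small covers by subcubes. Theorem~\ref{thm:general} allows boxes in place of subcubes, under our assumption on the prior. Against the best adaptive strategy, constant ratios are known for a halfspace and for partitions of one score into intervals~\cite{dhk,ggn}. Megow and Schl\"oter~\cite{ms} compete with hindsight for finding a set of minimum total value, with a dependence on the prior analogous to $1/p$. Blanc, Lange and Tan~\cite{blt} treat all Boolean functions, but allow errors, and their ratio depends on total influence and the error rate.

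\stitle{Origins of the Techniques.}
Repeatedly querying a possible certificate is the classical method for bounding decision tree depth by the square of certificate complexity~\cite{bi}. The closest analysis we know is by Maehara and Yamaguchi~\cite{my}, who query optimistic solutions of packing programs and take a union bound over dual witnesses. Counting pairs with different labels follows~\cite{ec2}. The principle that a small entropy increment forces approximate translation invariance goes back to~\cite{kv}, and the term absorption comes from~\cite{rrs}. Our lower bound adapts the read-once DNF examples of~\cite{allen}. To our knowledge, the coupling with a hidden partition, the potential~\eqref{eq:dp} and Lemma~\ref{lem:key} are new.

\section{Conclusion}

Under an unpredictable prior, any classifier that can be evaluated with little communication can be cleaned to certainty at nearly the hindsight cost. When the communication consists of sums, a greedy algorithm achieves this without searching for certificates. In terms of the communication and the prior, the ratio is optimal up to polylogarithmic factors.

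\appendix

\section{The OptClean Algorithm}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{The coupling.} Draw independently a uniform map $\tau:[N]\to[k]$, uniform indices $\sigma_1,\sigma_2,\ldots\in[k]$, and a uniform real number $\xi_i\in[0,1]$ for each example. None of these is shown to the algorithm, which we take to break ties deterministically.

Suppose that the algorithm chooses $(S,z)$ in round $r$. We answer the examples $i\in S$ one at a time. Let $q$ be the distribution of $D^*_i$ under the prior, conditional on all answers so far. Then $q(z_i)\ge p\ge1/k$. If $\tau(i)=\sigma_r$, we answer $z_i$. Otherwise we use $\xi_i$ to sample from the distribution
\[
\frac{q-\frac1k\mathbf 1_{z_i}}{1-\frac1k}.
\]
Condition on all the $\sigma$'s, and on $\tau(j)$ and $\xi_j$ for the examples $j$ answered earlier. The pair $(\tau(i),\xi_i)$ has not been used and is still uniform, so the answer has distribution $q$. The run therefore has the same distribution as a run on $D^*$.

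\emph{Killing boxes.} Now condition on $\tau$ and all the $\xi_i$. For each $t$, fix a cover for $f_t$ by at most $2^s$ boxes for the partition $\tau$. Call a pair of boxes in the same cover a conflict if both are live and $f_t$ has different values on them. A state is certain exactly when there is no conflict, and initially there are at most $4^sm$ conflicts.

The indices $\sigma_1,\dots,\sigma_{r-1}$ determine the state $\psi$ at the start of round $r$, and hence the choice $(S,z)$. Given these indices, $\sigma_r$ is uniform. Fix a conflict at $\psi$. Since $\psi+z$ is certain, $z$ kills one of its two boxes, say $R_1\times\dots\times R_k$. Because this is a product set, there is an $a$ such that no member of $R_a$ is consistent with $\psi+z$ on $\tau^{-1}(a)$. If $\sigma_r=a$, then the new state coincides with $\psi+z$ on $\tau^{-1}(a)$, and the box is killed.

So each conflict disappears with probability at least $1/k$ in each round, and none is ever created. The probability that some conflict survives $r$ rounds is at most $4^sm\,e^{-r/k}$.
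\end{proof}

\section{The RootClean Algorithm}\label{app:efficient}

For distributions on the integers, let $\Hel(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and let $P+g$ be $P$ shifted by $g$. We use three standard facts:
\begin{gather*}
\Hel(P,Q)\le\KL(P\|Q),\qquad P(\mathbb Z\setminus\mathrm{supp}\,Q)\le\Hel(P,Q),\\
\Hel(P,R)\le2\Hel(P,Q)+2\Hel(Q,R).
\end{gather*}
Until Section~\ref{app:greedy}, we fix a state $\psi$ and a live cell $X$. A node $a$ of depth $\ell$ has \emph{weight} $w_a=2^{-\ell}$. This is the probability that it lies on a uniformly random root-to-leaf path.

\subsection{Random Labelings}

Fix a placement $\tau$. A \emph{labeling} assigns a value $x_a\in\Sigma_a$ to every node, with $x_{\mathrm{root}}=v$ and $x_a=x_{a0}+x_{a1}$. Every labeling consists of the partial sums of some world of $X$ consistent with $\psi$.

Draw a random labeling from the top down. Given $x_a$, choose $x_{a0}=y$ with probability
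\[
\pi_a(y\mid x_a)=\frac{\sqrt{F_{a0}(y)\,F_{a1}(x_a-y)}}{F_a(x_a)} .
\]
Let $P_a$ be the distribution of $x_a$.

\begin{lemma}\label{lem:path}
Let $\psi'$ extend $\psi$, with $X$ still live, and use primes for the objects defined from $\psi'$ and the same $\tau$. Put $\Delta^\tau=\ln F_{\mathrm{root}}(v)-\ln F'_{\mathrm{root}}(v)$. Then every root-to-leaf path $\Pi$ satisfies
\begin{equation}\label{eq:path}
\sum_{a\in\Pi}w_a\Hel(P'_a,P_a)\le\Delta^\tau .
\end{equation}
Consequently, by averaging over paths,
\begin{equation}\label{eq:avg}
\sum_aw_a^2\Hel(P'_a,P_a)\le\Delta^\tau .
\end{equation}
\end{lemma}

\begin{proof}
For any labeling and any internal node $a$,
\[
w_a\ln\pi_a(x_{a0}\mid x_a)=w_{a0}\ln F_{a0}(x_{a0})+w_{a1}\ln F_{a1}(x_{a1})-w_a\ln F_a(x_a).
\]
The sum over internal nodes telescopes. The leaves contribute zero, so the sum equals $-\ln F_{\mathrm{root}}(v)$.

Every labeling for $\psi'$ is also a labeling for $\psi$. Subtract the two identities, and take the expectation over the random labeling for $\psi'$. This gives
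\[
\Delta^\tau=\sum_{a\text{ internal}}w_a\kappa_a,\qquad
\kappa_a=\E_{x\sim P'_a}\KL\big(\pi'_a(\cdot\mid x)\,\big\|\,\pi_a(\cdot\mid x)\big)\ge0 .
\]

The labels along a path form a Markov chain that starts at $v$. By the chain rule and data processing, $\KL(P'_b\|P_b)$ is at most the sum of $\kappa_a$ over the strict ancestors $a$ of $b$. The nodes of $\Pi$ strictly below $a$ have total weight less than $w_a$. Hence
\[
\sum_{b\in\Pi}w_b\Hel(P'_b,P_b)\le\sum_{a\in\Pi\text{ internal}}w_a\kappa_a\le\Delta^\tau.\qedhere
\]
\end{proof}

\subsection{Absorption}

Fix a placement and a labeling. A node $a$ \emph{absorbs} an integer $g$ if $x_a+g\in\Sigma_a$. For $g\ne0$, let $\ell$ be the largest depth in $\{2,\dots,h\}$ at which more than half of the nodes absorb $g$. If there is no such depth, let $\ell=1$. Put $\rho(g)=2^{-\ell}$, and put $\rho(0)=0$.

At least three quarters of the leaves are empty, and an empty leaf absorbs no $g\ne0$. So $\ell\le h-1$, and since $2^h<8N$,
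\begin{equation}\label{eq:range}
\frac1{4N}\le\rho(g)\le\frac12\qquad(g\ne0).
\end{equation}
At depth $\ell+1$, at least $2^\ell$ nodes do not absorb $g$. At least $2^{\ell-1}$ of them lie off any given root-to-leaf path $\Pi$, and each has squared weight $2^{-2\ell-2}$. Therefore
\begin{equation}\label{eq:rho}
\rho(g)\le8\sum_{a\notin\Pi}w_a^2\,\mathbf 1[a\text{ does not absorb }g].
\end{equation}

Arrange the candidates of each uncleaned example $j$ in a fixed directed cycle. A \emph{step} of $j$ is an arc $z\to z'$ of this cycle, and its \emph{value} is $\phi_j(z)-\phi_j(z')$. Let $\rho_j$ be the sum of $\rho(g)$ over the steps of $j$, where $g$ is the value of the step.

\begin{lemma}\label{lem:absorb}
Let $S$ be a set of uncleaned examples. If $\sum_{j\in S}\rho_j\le1/4$ for some placement and labeling, then no assignment to $S$ kills $X$.
\end{lemma}

\begin{proof}
Fix an assignment $z$ to $S$. Start with a world $D\in X$ that is consistent with $\psi$ and whose partial sums are the given labeling. We modify $D$ while keeping it consistent with $\psi$.

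Process the steps of nonzero value of the examples in $S$, in nonincreasing order of $\rho$. When the first step of $j$ is reached, \emph{freeze} $j$ at its current candidate $D_j$. Mark as \emph{needed} the steps on the directed route from $D_j$ to $z_j$. Their values add up to $\phi_j(D_j)-\phi_j(z_j)$.

To process a needed step of value $g$, write $\rho(g)=2^{-\ell}$. Then $\ell\ge2$, so more than half of the nodes of depth $\ell$ absorb $g$. We exclude two kinds of nodes at this depth.
\begin{itemize}
\item Nodes at or below a previously used node. The used nodes have depth at most $\ell$ and total weight at most $1/4$. This excludes at most $2^\ell/4$ nodes.
\item Nodes whose subtree contains a frozen example. Every frozen example has a step with $\rho\ge2^{-\ell}$, so there are at most $2^\ell/4$ frozen examples.
\end{itemize}
Some node $a$ that absorbs $g$ remains. No example in its subtree has been modified, so their sum is still $x_a$. We \emph{use} $a$ by reassigning these examples so that their sum becomes $x_a+g$. Frozen examples are not affected.

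At the end, the total sum is $v+\sum_{j\text{ frozen}}(\phi_j(D_j)-\phi_j(z_j))$. For an example $j\in S$ that was never frozen, $\phi_j$ is constant. Replacing $D_j$ by $z_j$ for all $j\in S$ thus restores the sum $v$. The result is a world of $X$ consistent with $\psi+z$.
\end{proof}

\begin{lemma}\label{lem:drop}
For every uncleaned example $j$, we have $\E[\rho_j]\le96\,G_j(X)$. The expectation is over the random placement and the random labeling for $\psi$.
\end{lemma}

\begin{proof}
Let $z,z'\in\mathcal C_j$ and $g=\phi_j(z)-\phi_j(z')$. We claim that
\begin{equation}\label{eq:claim}
\E[\rho(g)]\le48\big(\Delta_j(z)+\Delta_j(z')\big).
\end{equation}
Since $\rho\le1/2$, the same inequality then holds with both terms truncated at $1$. Each candidate occurs in two steps, so summing over the cycle proves the lemma.

To prove~\eqref{eq:claim}, we may assume that neither $(j,z)$ nor $(j,z')$ kills $X$. Fix the placement of all examples except $j$. Let $u$ be the leaf of $j$, and let $\Pi_u$ be the path to it. Write $P_{u,a}$ for the distribution of $x_a$ in state $\psi$. Write $\Delta^u(z)$ for the quantity $\Delta^\tau$ of Lemma~\ref{lem:path} with $\psi'=\psi+(j,z)$.

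Delete example $j$, and run the top-down process from the root value $v-\phi_j(z)$. Let $Q^z_a$ be the resulting distribution at node $a$. It does not depend on $u$. Inserting $j$ with the single candidate $z$ shifts the tables $F_a$ on $\Pi_u$ by $\phi_j(z)$, and leaves the other tables unchanged. So in state $\psi+(j,z)$, the label $x_a$ has distribution $Q^z_a+\phi_j(z)$ for $a\in\Pi_u$, and $Q^z_a$ for $a\notin\Pi_u$. The same holds for $z'$.

First, \eqref{eq:avg} gives
\begin{equation}\label{eq:one}
\sum_{a\notin\Pi_u}w_a^2\Hel(Q^z_a,P_{u,a})\le\Delta^u(z).
\end{equation}
Next, put
\[
e_a=\Hel\big(Q^z_a+\phi_j(z),\,Q^{z'}_a+\phi_j(z')\big)=\Hel(Q^z_a+g,\,Q^{z'}_a).
\]
Apply~\eqref{eq:path} on $\Pi_u$ to both $z$ and $z'$, and compare through $P_{u,a}$. This gives $\sum_{a\in\Pi_u}w_ae_a\le2(\Delta^u(z)+\Delta^u(z'))$. The numbers $e_a$ do not depend on $u$, so averaging over $u$ yields
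\begin{equation}\label{eq:two}
\sum_aw_a^2e_a\le2\,\E_u\big[\Delta^u(z)+\Delta^u(z')\big].
\end{equation}
Finally, for $a\notin\Pi_u$ the distribution $Q^{z'}_a$ is supported on $\Sigma_a$. Hence, for the given $u$,
\[
\Pr[a\text{ does not absorb }g]\le\Hel(P_{u,a}+g,\,Q^{z'}_a)\le2\Hel(P_{u,a},Q^z_a)+2e_a .
\]
Substitute this into~\eqref{eq:rho} with $\Pi=\Pi_u$, and use~\eqref{eq:one} and~\eqref{eq:two}. The expectation of $\rho(g)$ over $u$ and the labeling is at most
\[
16\,\E_u[\Delta^u(z)]+32\,\E_u\big[\Delta^u(z)+\Delta^u(z')\big].
\]
Averaging over the placement of the other examples proves~\eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
If an assignment to $S$ kills $X$, then Lemma~\ref{lem:absorb} gives $\sum_{j\in S}\rho_j>1/4$ for every placement and labeling. Taking expectations and applying Lemma~\ref{lem:drop} proves (a).

If $\phi_j$ is constant, then cleaning $j$ changes no table, and $G_j(X)=0$. Otherwise $j$ has a step of nonzero value. Then $\rho_j\ge1/(4N)$ by~\eqref{eq:range}, and Lemma~\ref{lem:drop} proves (b).
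\end{proof}

\subsection{Proof of Theorem~\ref{thm:efficient}}\label{app:greedy}

\stitle{Complexity.}
Liveness is decided exactly by computing the sets $\Sigma_a$. For one cell and one placement, \eqref{eq:dp} takes $O(N4^s)$ arithmetic operations. All table entries are zero or lie in $[1,2^{sh}]$, so polynomially many bits of precision suffice.

We estimate each finite potential, in the current state and in all its one-example extensions, to additive error $1/(10^5NM)$ by sampling placements. There are at most $N$ steps, and each needs at most $m2^s(NM+1)$ estimates. By Hoeffding's inequality, polynomially many samples make all of them accurate with probability at least $1-\delta/2$.

By Lemma~\ref{lem:key}(b), zero gains are recognized exactly, and the other gains then have relative error below one percent. So every score is estimated within a factor of $2$. The algorithm stops only when there is no conflict, so it always ends in a certain state.

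\stitle{Cleaning Cost.}
Define
\[
\Psi(\psi)=\sum_{\text{conflicts }\{X,X'\}}e^{\Phi_X(\psi)+\Phi_{X'}(\psi)} .
\]
This quantity never increases. It is at most $4^{s(h+1)}m$ initially, and at least $1$ in any state that is not certain.

Consider such a state during the run, and let $S$ be the uncleaned part of a hindsight-optimal set. The true values on $S$ kill at least one cell of every conflict. By Lemma~\ref{lem:key}(a), $\sum_{j\in S}\mathrm{score}_j\ge\Psi/384$. Also, $S$ costs at most $\OPT(D^*)$. When the estimates are accurate, the chosen example $j$ is within a factor of $4$ of the best ratio, so
\begin{equation}\label{eq:choice}
\frac{\mathrm{score}_j}{\Psi}\ge\frac{c_j}{1536\,\OPT(D^*)} .
\end{equation}

For $\alpha,\beta\in[0,\infty]$ we have $1-e^{-\alpha-\beta}\ge\frac14(\min\{1,\alpha\}+\min\{1,\beta\})$. Applying this to each conflict gives
\[
\sum_{z\in\mathcal C_j}\big(\Psi(\psi)-\Psi(\psi+(j,z))\big)\ge\tfrac14\,\mathrm{score}_j .
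\]
Every term on the left is nonnegative, and every outcome has conditional probability at least $p$.

Let $j_r$ be the example chosen in step $r$, and let $\Psi_r$ be the value after that step. Define $y_r\in[0,1]$ by $\E[\Psi_r\mid\text{history},j_r]=(1-y_r)\Psi_{r-1}$, with $y_r=0$ after the algorithm stops. By the last display and~\eqref{eq:choice}, accurate estimates imply
\[
y_r\ge\frac{p\,c_{j_r}}{6144\,\OPT(D^*)}
\]
for every step performed.

The process $\Psi_r\exp(y_1+\dots+y_r)$ is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-\delta/2$ it never exceeds $2\Psi_0/\delta$. If $T\ge1$ is the last step, then $\Psi_{T-1}\ge1$, and so $\sum_{r\le T}y_r\le\ln(2\Psi_0/\delta)+1$. With probability at least $1-\delta$, therefore,
\[
\sum_{r\le T}c_{j_r}\le\frac{6144}{p}\Big(s(h+1)\ln4+\ln\frac{2m}{\delta}+1\Big)\,\OPT(D^*).
\]
Since $h=O(\log N)$, the theorem follows. \qed

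\section{A Tally Representation for SVMs}\label{app:svm}

For each candidate, let $u\in\mathbb Z^d$ be its feature vector multiplied by its label $\pm1$. An intercept is treated as a constant feature. For rational $\lambda>0$, the model is the unique minimizer $\theta$ of
\[
\frac\lambda2\|\theta\|^2+\sum_i\max\{0,1-u_i\cdot\theta\}.
\]
A vector $\theta$ is optimal exactly when $\lambda\theta=\sum_i\alpha_iu_i$ for some $\alpha\in[0,1]^N$, with $\alpha_i=1$ if $u_i\cdot\theta<1$ and $\alpha_i=0$ if $u_i\cdot\theta>1$.

\stitle{The Cells.}
A description consists of three things: a set $J$ of at most $d$ examples; candidates for them with linearly independent vectors $u_j$; and an integer vector $g$ with $\|g\|_\infty\le N2^b$. The equations
\[
\lambda\theta=g+\sum_{j\in J}\alpha_ju_j,\qquad u_j\cdot\theta=1\quad(j\in J)
\]
have a unique solution, because the Gram matrix of the $u_j$ is invertible. Keep the description if all these $\alpha_j$ lie in $[0,1]$.

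For $i\notin J$ and a candidate with vector $u$, set $\alpha_i(u)=1$ in the following two cases, and $\alpha_i(u)=0$ otherwise:
\begin{itemize}
\item $u\cdot\theta<1$;
\item $u\cdot\theta=1$, $u=\sum_{j\in J}\eta_ju_j$ for some $\eta$, and $\Gamma^i-\sum_{j\in J}\eta_j\Gamma^j<0$ for all large $\Gamma$.
\end{itemize}
The cell consists of the worlds that have the specified candidates on $J$ and satisfy $\sum_{i\notin J}\alpha_i(u_i)u_i=g$. These are $d+1$ sum equations, one of which counts the agreements on $J$. The optimality condition shows that every world in the cell has model $\theta$. We label the cell by the prediction of $\theta$. Both the bit length and the logarithm of the number of descriptions are $O(d(b+\log(NM)))$.

\stitle{Coverage.}
Take any world, with model $\theta$, and let $E=\{i:u_i\cdot\theta=1\}$. Among the valid multipliers, minimize $\sum_{i\in E}\Gamma^i\alpha_i$ for a sufficiently large $\Gamma$. This linear program has an optimal basis $J\subseteq E$, whose vectors form a basis of the span of $\{u_i:i\in E\}$.

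For $i\in E\setminus J$, the reduced cost is $\Gamma^i-\sum_{j\in J}\eta_j\Gamma^j$, where $u_i=\sum_{j\in J}\eta_ju_j$. It is nonzero, since $i\notin J$ and $\Gamma$ is large. The optimal solution has $\alpha_i=1$ when this cost is negative, and $\alpha_i=0$ when it is positive. This agrees with the rule above. So the world lies in the cell described by $J$, its candidates, and $g=\sum_{i\notin J}\alpha_iu_i$. \qed

\section{The Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r\ge2$ be even, and put $n'=r/(2p)\ge r$. Let $Y\sim\mathrm{Bin}(n',p)$, $q=\Pr[Y\ge r]$ and $n=\lceil3/q\rceil$. Since $\E Y=r/2$, the Chernoff bound gives $q\le e^{-r/6}$. So $r\le6\ln n$, and $n$ is unbounded as $r$ grows.

\emph{The instance.} The features are numbered $0,\dots,n$. There are $n$ groups of $n'$ positive examples. In group $j\in[n]$, feature $j$ is missing, and it equals $1$ independently with probability $p$. All other features of these examples are $0$. We add $r-1$ clean positive examples in which only feature $0$ equals $1$. We also add as many clean, all-zero negative examples as there are positive examples.

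The stump splits on a feature with the fewest training errors, breaking ties toward the smallest index. This is a feature with the most ones, and the stump predicts the value of that feature. Take $t=(0,1,\dots,1)$. The prediction is positive exactly when some group is \emph{good}, meaning that it contains at least $r$ ones.

\emph{Part (a).} The $n$ group counts give a tally representation with $O(n\log n')$ bits. For a cover, specify either $r$ ones in one group, or the exact set of fewer than $r$ ones in every group. These sets of worlds are boxes for every partition. There are at most $n(n')^r+(n'+1)^{rn}$ of them. Since $r\le6\ln n$, part (a) follows.

\emph{Part (b).} Some group is good with probability at least $1-e^{-3}$. In that event $\OPT(D^*)=r$, and every strategy must reveal $r$ ones in a single group.

Say that a step \emph{opens} a group if it reveals the first one in that group. Given the history, a step does so with probability at most $p$. At that moment, each other example of the group is either a revealed zero or still has its prior distribution, independently. So the group is good with conditional probability at most $q'=\Pr[\mathrm{Bin}(n'-1,p)\ge r-1]$.

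After the $r$-th success in $n'$ trials, the expected number of further successes is at most $n'p$. Hence
\[
n'p\,q'=\E\big[Y\,\mathbf 1[Y\ge r]\big]\le q\,(r+n'p),
\]
and $q'\le3q$ because $n'p=r/2$.

The probability of opening a good group within $1/(12pq)$ steps is therefore at most $1/4$. With probability at least $1-e^{-3}-1/4>2/3$, the optimum is $r$ and the strategy takes at least $1/(12pq)$ steps. Finally, $n\le4/q$ and $r\le6\ln n$, so the ratio is at least $n/(288\,p\ln n)$.
\end{proof}

\end{document}
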